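# Sharp Multi-Step Error Estimates for Orthogonalization Methods in the Positive Real Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss bounded the error of an orthogonalization method by a multiple of the smallest error in the search space, provided that $Z_kA^{-1}$ is positive real. We extend this theorem to an explicit family of inequalities that also contain the later updates and the final error. They hold for any $N$ steps with a common matrix $Z_k$ and increasing search spaces. For $N=1$ this is no restriction, and the original theorem follows.

Each inequality is attained by the full orthogonalization method. Together they determine exactly how small the optimal error can be when lower bounds for the other quantities are prescribed. In particular, we find the best quasi-orthogonality constant in the energy norm for every $N$ and every sector angle. It is given by a product of $\lceil N/2\rceil$ sines.

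**Key words.** orthogonalization methods, positive real matrices, quasi-optimality, quasi-orthogonality, best constants.

**AMS subject classification.** 65F10, 15A45, 65N30

## 1. Background.

Consider the linear system

$$Ax=b \tag{1}$$

with a non-singular matrix $A\in\mathbb R^{n\times n}$. An iterate $x_k$ has the residual $r_k=Ax_k-b$ and the error $e_k=x_k-x$. Arithmetic is exact throughout.

A real matrix $B$ is positive real if its symmetric part is positive definite. In this case $\|y\|_B=\sqrt{y^TBy}$ is a norm. We write $\rho$ for the spectral radius and $\mathrm i$ for the imaginary unit.

### 1.1. Orthogonalization methods.

In step $k$, an orthogonalization method in the sense of Weiss [11] selects a point $\tilde x_k$, a subspace $V_k$ spanned by search directions, and a non-singular matrix $Z_k$. The iterate satisfies

$$x_k\in\tilde x_k+V_k,\qquad r_k^TZ_kv=0\quad\text{for all }v\in V_k. \tag{2}$$

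The initial guess counts as step $0$, with $\tilde x_0=x_0$, $V_0=\{0\}$ and $Z_0$ arbitrary. The choice $Z_k=I$, $\tilde x_k=x_0$, $V_k=\operatorname{span}(r_0,\dots,r_{k-1})$ gives the full orthogonalization method (FOM).

Suppose that $Z_kA^{-1}=M+R$ is positive real, with symmetric part $M$ and skew-symmetric part $R$. Then $B=A^TZ_k=A^T(M+R)A$ is positive real as well. Since $\|e_k\|_B=\|r_k\|_{Z_kA^{-1}}$, every estimate for errors below is also one for residuals. The optimal error in step $k$ is

$$E_k=\min_{y\in\tilde x_k+V_k}\|y-x\|_B . \tag{3}$$

### 1.2. Known estimates.

The main theorem of Weiss [11, Theorem 4] states that

$$\|e_k\|_B^2\le\left(1+\frac{\rho^2(R)}{\lambda_{\min}^2(M)}\right)E_k^2 . \tag{4}$$

We measure the lack of symmetry by an angle $\theta$ with

$$\rho(M^{-1}R)\le|\tan\theta|,\qquad 0<|\theta|<\frac\pi2 . \tag{5}$$

Negative angles are admitted only so that two inequalities can be proved at once. Under (5) we have $\|I+M^{-1}R\|_M\le1/\cos\theta$, so the proof of (4) also gives

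$$\|e_k\|_B^2\le E_k^2/\cos^2\theta . \tag{6}$$

This is Céa's lemma [1] in the energy norm; see Xu and Zikatanov [12] for general Petrov-Galerkin methods. It implies (4), because $\rho(M^{-1}R)\le\rho(R)/\lambda_{\min}(M)$. The constant in (6) cannot be lowered, so a stronger estimate needs more information, such as that supplied by other steps.

Several estimates involving more than one step are known. Chen and Meurant [2] proved a sharp comparison of the smallest Euclidean FOM residual so far with the GMRES residual. In the energy norm, the squared error of classical cg is the sum of the squared later updates and the squared final error. This identity is due to Hestenes and Stiefel [7] and is used for error estimation [9].

Without symmetry the identity fails. Feischl [3] showed, for uniformly stable nested Galerkin methods, that the sum of $N$ squared updates is at most $O(N^{1-\delta})$ times the squared initial error, for some $\delta>0$. Gantumur [5, Theorem 3.3] obtained explicit constants. In our setting, with $\theta>0$, his factor is

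$$\min\{4\cos^{-2}\theta,\ \cos^{-4}\theta\}\,(1+\sin\theta)\,N^{\log_2(1+\sin\theta)} . \tag{7}$$

Feischl and Niederkofler [4] treat nonlinear equations. These three papers cover more than the positive real case, but they do not determine the best constants for a given angle. We do so here, with weights and with $E_k$ in place of the initial error.

## 2. Nested steps and weights.

**DEFINITION 1.** *The steps $k=k_1<\dots<k_N$ of an orthogonalization method are called nested if $Z_{k_1}=\dots=Z_{k_N}$ and*

$$\tilde x_{k_1}+V_{k_1}\subseteq\dots\subseteq\tilde x_{k_N}+V_{k_N}.$$

*For nested steps we write $e_k=u_1+\dots+u_N$, where*

$$u_l=x_{k_l}-x_{k_{l+1}}\quad(l<N),\qquad u_N=e_{k_N}. \tag{8}$$

A single step of any orthogonalization method is nested. Any selection of steps is nested if the method has constant $Z_k$, uses $\tilde x_k=x_0$ or $\tilde x_k=x_{k-1}$, and keeps all its directions. This includes the exact generalized cg methods of [11] and each cycle of their restarted versions. No Krylov structure is required.

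**DEFINITION 2.** *Let $0<|\theta|<\pi/2$ and $\xi=(\xi_1,\dots,\xi_s)\in(0,\infty)^s$. With $\operatorname{arccot}$ taking values in $(0,\pi)$, define $\varphi$ and $\alpha_j$ by*

$$\varphi(t)=\sum_{m=1}^s\operatorname{arccot}\frac t{\xi_m},\qquad \varphi(\alpha_j)=\left(j-\tfrac12\right)\pi-\theta\quad(1\le j\le s/2). \tag{9}$$

*The weights belonging to $\xi$ and $\theta$ are*

$$c_l=c_l(\xi,\theta)=\frac{\prod_{1\le j\le s/2}\left(1+\alpha_j^2/\xi_l^2\right)}{\prod_{m\ne l}\left(1+\xi_m/\xi_l\right)},\qquad l=1,\dots,s. \tag{10}$$

The function $\varphi$ decreases strictly on $\mathbb R$ from $s\pi$ to $0$, and $\varphi(0)=s\pi/2$. Hence the $\alpha_j$ are well defined, positive and continuous in $\xi$. A permutation of the components of $\xi$ permutes the weights in the same way. When convenient, we number the components and the weights from $0$.

## 3. Convergence properties.

The weights are values of a rational function that has the same argument at all points $\mathrm i\xi_l$. Let $p=\lceil s/2\rceil$, put $\alpha_p=0$ if $s$ is odd, and define $\beta_1,\dots,\beta_p\in\mathbb R$ by

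$$\varphi(\beta_j)=\left(j-\tfrac12\right)\pi+\theta .$$

**LEMMA 3.** *The function $h(t)=\prod_{j=1}^p(t-\alpha_j)/(t-\beta_j)$ has expansions*

$$h(t)=1+\sum_{j=1}^p\frac{a_j}{\beta_j-t},\qquad \frac1{h(t)}=1-\sum_{j=1}^p\frac{\hat a_j}{\alpha_j-t}, \tag{11}$$

*in which all $a_j$ and $\hat a_j$ have the sign of $\theta$. Moreover,*

$$\sum_ja_j=\tan\theta\sum_m\xi_m,\qquad h(\mathrm i\xi_l)=c_l\cos\theta\;e^{\mathrm i\theta}\quad(l=1,\dots,s). \tag{12}$$

*Proof.* Both $\alpha_j$ and $\beta_j$ lie in the interval on which $(j-1)\pi<\varphi<j\pi$, and $\alpha_j-\beta_j$ has the sign of $\theta$. The coefficients in (11) are

$$a_j=(\alpha_j-\beta_j)\prod_{m\ne j}\frac{\beta_j-\alpha_m}{\beta_j-\beta_m},\qquad \hat a_j=(\alpha_j-\beta_j)\prod_{m\ne j}\frac{\alpha_j-\beta_m}{\alpha_j-\alpha_m}.$$

All the quotients are positive because the intervals are disjoint. This proves the assertion on the signs.

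Next consider the monic polynomial

$$P(t)=\frac{e^{\mathrm i\theta}\prod_m(t+\mathrm i\xi_m)+e^{-\mathrm i\theta}\prod_m(t-\mathrm i\xi_m)}{2\cos\theta}.$$

For real $t$ it is a positive multiple of $\cos(\varphi(t)+\theta)$. Since $\varphi(-t)=s\pi-\varphi(t)$, we have $\varphi(-\beta_j)+\theta=(s-j+\frac12)\pi$. Thus the $s$ zeros of $P$ are the $\alpha_j$ with $j\le s/2$ and the $-\beta_j$ with $j\le p$. The coefficient of $t^{s-1}$ gives

$$\sum_j(\alpha_j-\beta_j)=\tan\theta\sum_m\xi_m .$$

Expanding $h$ at infinity shows that the left-hand side equals $\sum_ja_j$.

The factorization of $P$ also gives $h(t)=t^{2p-s}P(t)/\prod_j(t^2-\beta_j^2)$. At $t=\mathrm i\xi_l$ the second product in $P$ vanishes. Therefore $h(\mathrm i\xi_l)=\omega e^{\mathrm i\theta}$ with

$$\omega=\frac{\xi_l^{2p}\prod_{m\ne l}(1+\xi_m/\xi_l)}{\cos\theta\,\prod_j(\xi_l^2+\beta_j^2)}>0 .$$

The definition of $h$ gives $\omega^2=\prod_j(\xi_l^2+\alpha_j^2)/(\xi_l^2+\beta_j^2)$. Dividing this by the previous equation, we get $\omega=c_l\cos\theta$. $\square$

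The two expansions (11) produce two matrices. The first will prove the estimates, and the second will produce the extremal systems.

**LEMMA 4.** *There are Hermitian $s\times s$ matrices $Q$ and $X$ such that $\operatorname{sign}(\theta)Q$ and $X$ are positive semidefinite and*

$$Q_{ll}=1-1/c_l,\qquad Q_{lm}\in1+e^{-\mathrm i\theta}\mathbb R\quad(l>m), \tag{13}$$

$$X_{ll}=\xi_lc_l,\qquad X_{lm}\in \mathrm ie^{\mathrm i\theta}\mathbb R\quad(l>m),\qquad\sum_{l,m}X_{lm}=\sum_l\xi_l . \tag{14}$$

*If $\theta>0$ and $s\ge2$, then*

$$1-1/c_l\ge\sin^2\theta\qquad\text{for all }l. \tag{15}$$

*Proof.* We use the classical Takenaka-Malmquist functions [10], in their half-plane form

$$\psi_l(t)=\frac1{t-\mathrm i\xi_l}\prod_{\nu<l}\frac{t+\mathrm i\xi_\nu}{t-\mathrm i\xi_\nu},$$

and define

$$Q_{lm}=\sum_j\hat a_j\alpha_j\,\psi_l(\alpha_j)\overline{\psi_m(\alpha_j)},\qquad X_{lm}=\frac{\xi_l\xi_m}{\sin\theta\cos\theta}\sum_ja_j\,\psi_l(\beta_j)\overline{\psi_m(\beta_j)}.$$

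Semidefiniteness follows from Lemma 3 and $\alpha_j\ge0$. By (11) and (12),

$$\sum_j\frac{\hat a_j}{\alpha_j-\mathrm i\xi_\nu}=1-\frac{e^{-\mathrm i\theta}}{c_\nu\cos\theta},\qquad \sum_j\frac{a_j}{\beta_j-\mathrm i\xi_\nu}=c_\nu\cos\theta\,e^{\mathrm i\theta}-1. \tag{16}$$

For real $t$ we have $|\psi_l(t)|^2=1/(t^2+\xi_l^2)$. The real part of the first equation in (16) therefore gives $Q_{ll}$, and the imaginary part of the second gives $X_{ll}$.

Now let $l>m$. Both matrices are continuous in $\xi$, so we may assume that the $\xi_\nu$ are distinct. For real $t$,

$$g(t):=\psi_l(t)\overline{\psi_m(t)}=\frac{\prod_{m<\nu<l}(t+\mathrm i\xi_\nu)}{\prod_{m\le\nu\le l}(t-\mathrm i\xi_\nu)}=\sum_{\nu=m}^l\frac{\mathrm i\gamma_\nu}{t-\mathrm i\xi_\nu}.$$

Each residue has $l-m-1$ purely imaginary factors in the numerator and $l-m$ in the denominator. Hence the $\gamma_\nu$ are real. From $g(t)=t^{-2}+O(t^{-3})$ at infinity we obtain

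$$\sum_\nu\gamma_\nu=0,\qquad\sum_\nu\gamma_\nu\xi_\nu=-1,\qquad t\,g(t)=-\sum_\nu\frac{\gamma_\nu\xi_\nu}{t-\mathrm i\xi_\nu}.$$

Together with (16) this yields

$$\sum_j\hat a_j\alpha_jg(\alpha_j)=1+e^{-\mathrm i\theta}\sum_\nu\frac{\gamma_\nu\xi_\nu}{c_\nu\cos\theta},\qquad \sum_ja_jg(\beta_j)=\mathrm ie^{\mathrm i\theta}\cos\theta\sum_\nu\gamma_\nu c_\nu .$$

These are the assertions on $Q_{lm}$ and $X_{lm}$.

The sum $\sum_l\xi_l\psi_l(t)$ telescopes to $(e^{2\mathrm i\varphi(t)}-1)/(2\mathrm i)$, which has modulus $\cos\theta$ at every $\beta_j$. By (12), therefore,

$$\sum_{l,m}X_{lm}=\cot\theta\sum_ja_j=\sum_l\xi_l .$$

Finally, let $\theta>0$ and $m\ne l$. The line $1+e^{-\mathrm i\theta}\mathbb R$ has distance $\sin\theta$ from the origin, so $Q_{ll}Q_{mm}\ge|Q_{lm}|^2\ge\sin^2\theta$. Since $0\le Q_{mm}<1$, we obtain (15). $\square$

**LEMMA 5.** *Let $B=A^T(M+R)A$ be positive real and let (5) hold. If $u_1,\dots,u_s\in\mathbb R^n$ satisfy $u_l^TBu_m=0$ for $l>m$, then for every $\xi\in(0,\infty)^s$*

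$$\operatorname{sign}(\theta)\left(\Big\|\sum_{l=1}^su_l\Big\|_B^2-\sum_{l=1}^s\frac{\|u_l\|_B^2}{c_l(\xi,\theta)}\right)\ge0. \tag{17}$$

*Proof.* By (5), the Hermitian matrix $\mathrm i\cot\theta\,M^{-1/2}RM^{-1/2}$ has its spectrum in $[-1,1]$. Hence

$$G_{lm}=(Au_l)^T(M+\mathrm i\cot\theta\,R)\,Au_m$$

defines a Hermitian positive semidefinite matrix. It satisfies $G_{ll}=\|u_l\|_B^2$ and $\sum_{l,m}G_{lm}=\|\sum_lu_l\|_B^2$.

For $l>m$ the hypothesis gives $(Au_l)^TRAu_m=-(Au_l)^TMAu_m$. Thus

$$G_{lm}\in(1-\mathrm i\cot\theta)\mathbb R=\mathrm ie^{\mathrm i\theta}\mathbb R .$$

By (13), $G_{lm}(Q_{lm}-1)$ is purely imaginary, so it cancels against its conjugate $G_{ml}(Q_{ml}-1)$. Consequently

$$\operatorname{trace}(GQ^T)=\sum_{l,m}G_{lm}+\sum_lG_{ll}(Q_{ll}-1)=\Big\|\sum_lu_l\Big\|_B^2-\sum_l\frac{\|u_l\|_B^2}{c_l}.$$

Both $G$ and $\operatorname{sign}(\theta)Q^T$ are positive semidefinite, so the trace of their product is non-negative. $\square$

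We can now prove the main estimate.

**THEOREM 6.** *Let $k=k_1<\dots<k_N$ be nested steps of an orthogonalization method, with $u_l$ as in (8). Let $Z_kA^{-1}=M+R$ be positive real and $\rho(M^{-1}R)\le\tan\theta$, where $0<\theta<\pi/2$. Then for every $\xi=(\xi_0,\dots,\xi_N)\in(0,\infty)^{N+1}$, with $c_l=c_l(\xi,\theta)$,*

$$\|e_k\|_B^2\le E_k^2+(c_0-1)\left(E_k^2-\sum_{l=1}^N\frac{\|u_l\|_B^2}{c_l}\right). \tag{18}$$

*Moreover, for every $\eta=(\eta_1,\dots,\eta_N)\in(0,\infty)^N$,*

$$\|e_k\|_B^2\le\sum_{l=1}^N\frac{\|u_l\|_B^2}{c_l(\eta,-\theta)} . \tag{19}$$

*Proof.* Condition (2) says that $e_{k_l}^TBv=0$ for $v\in V_{k_l}$. The spaces $V_{k_l}$ increase, so $u_l^TBv=0$ for $v\in V_{k_l}$ as well. For $m<l$ we have $u_m\in V_{k_{m+1}}\subseteq V_{k_l}$. Thus Lemma 5 applies to $u_1,\dots,u_N$, and with the angle $-\theta$ it gives (19).

Lemma 5 also applies to $y,u_1,\dots,u_N$ for any $y\in V_k$. With the angle $\theta$ it gives

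$$F(y):=\|e_k+y\|_B^2-\frac{\|y\|_B^2}{c_0}-\sum_{l=1}^N\frac{\|u_l\|_B^2}{c_l}\ge0 .$$

Choose $v\in V_k$ with $\|e_k+v\|_B=E_k$. Then $\|e_k+y\|_B^2=E_k^2+\|y-v\|_B^2$ for all $y\in V_k$. In particular, $\|v\|_B^2=\|e_k\|_B^2-E_k^2$. We have $c_0>1$ by (15), and completing the square gives

$$F(y)=\frac{c_0-1}{c_0}\Big\|y-\frac{c_0\,v}{c_0-1}\Big\|_B^2+E_k^2-\frac{\|e_k\|_B^2-E_k^2}{c_0-1}-\sum_{l=1}^N\frac{\|u_l\|_B^2}{c_l}. \tag{20}$$

The choice $y=c_0v/(c_0-1)$ proves (18). $\square$

For $N=1$ the theorem applies to every method covered by (4), including truncated methods and step-dependent $Z_k$. It then yields (6), as Corollary 9 shows, and hence (4).

For $N\ge2$ the later steps can lower the bound. For instance, (28) below with $N=2$ reads

$$\|e_k\|_B^2\le\frac{1+\sin\theta}{1-\sin\theta}\,E_k^2-2\sin\theta\left(\|x_{k_2}-x_k\|_B^2+\|e_{k_2}\|_B^2\right).$$

Take $\theta=\pi/6$. The supremum of the bracket is then $2E_k^2$. Once the bracket exceeds $\frac53E_k^2$, this bound is smaller than the bound $\frac43E_k^2$ from (6), and it decreases to $E_k^2$ at the supremum.

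## 4. Extremal systems.

We now realize the matrix $X$ by a run of FOM. The construction is in the spirit of the prescribed convergence curves of Greenbaum, Pták and Strakoš [6]. The link between Galerkin updates and triangular factorizations also underlies [3].

**LEMMA 7.** *Let $0<|\theta|<\pi/2$ and $\xi\in(0,\infty)^s$. There is a system (1) of dimension $s$ for which $A^{-1}$ is positive real, (5) holds with $Z_k=I$, and FOM with $x_0=0$ has the following properties. We have $e_s=0$, and the vectors $y_l=e_{l-1}-e_l$ satisfy*

$$V_l=\operatorname{span}(y_1,\dots,y_l),\qquad\|y_l\|_B^2=\xi_lc_l,\qquad\|e_0\|_B^2=\sum_l\xi_l .$$

*In particular, $y_1,\dots,y_s$ give equality in (17).*

*Proof.* Let $T=\operatorname{Re}X+\tan\theta\,\operatorname{Im}X$, with real and imaginary parts taken entrywise. The two summands are the symmetric and skew-symmetric parts of $T$. By (14), $T$ is upper triangular with diagonal entries $\xi_lc_l>0$.

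If $v$ is real and $v^TTv=0$, then $v^TXv=0$. This implies $Xv=0$, hence $Tv=0$ and $v=0$. So $\operatorname{Re}X$ is positive definite. Since $X$ and $\overline X$ are positive semidefinite, $\rho((\operatorname{Re}X)^{-1}\operatorname{Im}X)\le1$.

Let $f_1,\dots,f_s$ be the unit vectors, and let $L$ be lower bidiagonal with $1$ on the diagonal and $-1$ below it. Put

$$Y=(y_1,\dots,y_s)=L^{-T}T,\qquad A=LY^{-1},\qquad b=-f_1 .$$

Then $L^TA^{-1}L=T$. Positive realness and (5) are invariant under congruence, so both hold for $A^{-1}$.

The vector $x_l=-(y_1+\dots+y_l)$ has residual $f_{l+1}$ for $l<s$, and residual $0$ for $l=s$. As $Y$ is upper triangular and non-singular,

$$\operatorname{span}(y_1,\dots,y_l)=\operatorname{span}(f_1,\dots,f_l)=\operatorname{span}(r_0,\dots,r_{l-1}).$$

The residual $r_l$ is orthogonal to this space. Thus the $x_l$ are the FOM iterates, which are unique by positive realness. Finally, $Y^TBY=Y^TA^TY=T$, so the norms follow from (14). $\square$

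**THEOREM 8.** *Let $N\ge1$ and $0<\theta<\pi/2$.*

*(a) For every $\xi$, equality holds in (18), with $E_k>0$, for a run of FOM in dimension $N+1$ that satisfies the hypotheses of Theorem 6. The same is true of (19) for every $\eta$, in dimension $N$.*

*(b) Let $\delta_0,\dots,\delta_N\ge0$, not all zero. Consider all systems, methods and steps that satisfy the hypotheses of Theorem 6 and*

$$\|e_k\|_B^2-E_k^2\ge\delta_0,\qquad\|u_l\|_B^2\ge\delta_l\quad(l=1,\dots,N). \tag{21}$$

*The infimum of $E_k^2$ over this class is*

$$S=\sup_{\xi\in(0,\infty)^{N+1}}\left(\frac{\delta_0}{c_0(\xi,\theta)-1}+\sum_{l=1}^N\frac{\delta_l}{c_l(\xi,\theta)}\right). \tag{22}$$

*The infimum is unchanged if only FOM in dimension $N+1$ is admitted.*

*Proof.* (a) For (19), apply Lemma 7 to $\eta$ and $-\theta$, and take $k_l=l-1$.

For (18), apply Lemma 7 to $\xi$ and $\theta$. Number its vectors from $0$, so that $y_l=e_l-e_{l+1}$, and take $k_l=l$. Then $u_l=y_l$ for $l\ge1$, $y_0\in V_1$, and $F(y_0)=0$. Thus $y_0$ minimizes $F$. By (20), equality holds in (18) and $y_0=c_0v/(c_0-1)$. For this system,

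$$g_0:=\|e_1\|_B^2-E_1^2=\frac{(c_0-1)^2}{c_0}\,\xi_0,\qquad g_l:=\|u_l\|_B^2=\xi_lc_l,\qquad E_1^2=\Big(1-\frac1{c_0}\Big)\xi_0+\sum_{l=1}^N\xi_l . \tag{23}$$

(b) By (18) the infimum is at least $S$. For the converse put $w_0=1/(c_0-1)$ and $w_l=1/c_l$ for $l\ge1$. By (15) and (23),

$$E_1^2=W:=\sum_{l=0}^Nw_lg_l,\qquad \xi_l\sin^2\theta\le w_lg_l\le\xi_l .$$

For $0<\varepsilon<\sin^2\theta/(N+1)$ let

$$\Delta=\Big\{\xi:\ \xi_l\ge\varepsilon\ \text{for all }l,\ \ \sum_l\xi_l=1\Big\}.$$

The vector $z(\xi)$ with components $z_l=\delta_l/g_l$ is continuous on $\Delta$. Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, the map $\xi\mapsto\Pi(\xi+z(\xi))$ has a fixed point $\xi$. At this point

$$z(\xi)^T(\zeta-\xi)\le0\qquad\text{for all }\zeta\in\Delta .$$

Let $\kappa=\max_lz_l(\xi)>0$. If $\xi_l>\varepsilon$, then $z_l=\kappa$. Otherwise, moving a little mass from component $l$ to a maximizing component would contradict the last inequality.

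Take the system from (a) for this $\xi$ and multiply $b$ by $\sqrt\kappa$. The new system satisfies (21), because $\kappa g_l\ge\delta_l$. Its squared optimal error is $\kappa W$. The indices with $\xi_l=\varepsilon$ contribute at most $(N+1)\varepsilon$ to $W$, and $W\ge\sin^2\theta$. Therefore

$$S\ge\sum_lw_lg_lz_l\ge\kappa\big(W-(N+1)\varepsilon\big)\ge\kappa W\left(1-\frac{(N+1)\varepsilon}{\sin^2\theta}\right).$$

Letting $\varepsilon\to0$ completes the proof. $\square$

Part (b) shows that the family (18) is complete in the following sense. Suppose that an estimate

$$\Phi\left(\|e_k\|_B^2-E_k^2,\ \|u_1\|_B^2,\dots,\|u_N\|_B^2\right)\le E_k^2$$

holds under the hypotheses of Theorem 6, with $\Phi$ non-decreasing in each argument. Then $\Phi(\delta_0,\dots,\delta_N)\le S$, so the estimate follows from (18).

For general orthogonalization methods, nothing is gained by assuming the stronger condition $\rho(R)/\lambda_{\min}(M)\le\tan\theta$ suggested by (4). Indeed, replace $A,b,Z_k$ by $M^{1/2}A,\ M^{1/2}b,\ M^{-1/2}Z_k$ and keep the search spaces. The iterates and $B$ are unchanged, while $M$ becomes the identity, so the two conditions coincide.

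## 5. Equal weights.

When all $u_l$ carry the same weight, the constants can be written in closed form. Put

$$t_j=\frac{(2j-1)\pi-2\theta}{2N},\qquad K_N(\theta)=2^{1-N}\prod_{j=1}^{\lceil N/2\rceil}\frac1{\sin^2t_j}. \tag{24}$$

In particular, $K_1=1/\cos^2\theta$ and $K_2=1/(1-\sin\theta)$.

**COROLLARY 9.** *Under the hypotheses of Theorem 6,*

$$\sum_{l=1}^{N-1}\|x_{k_{l+1}}-x_{k_l}\|_B^2+\|e_{k_N}\|_B^2\le K_NE_k^2, \tag{25}$$

$$\|e_k\|_B^2\le K_N\cos^2\theta\,\sum_{l=1}^N\|u_l\|_B^2 . \tag{26}$$

*Under the same hypotheses for $N+1$ nested steps,*

$$\sum_{l=1}^{N}\|x_{k_{l+1}}-x_{k_l}\|_B^2\le K_N\|e_k\|_B^2 . \tag{27}$$

*The constants in (25), (26) and (27) are best possible for every $N$ and $\theta$, even for FOM. For even $N$, (25) can be strengthened to*

$$\|e_k\|_B^2\le E_k^2+\Big(\prod_{j=1}^{N/2}\cot^2t_j-1\Big)\Big(E_k^2-\frac1{K_N}\sum_{l=1}^N\|u_l\|_B^2\Big). \tag{28}$$

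*For fixed $\theta$ and $N\to\infty$,*

$$K_N(\theta)\sim\frac1\pi\,\Gamma\Big(\frac12-\frac\theta\pi\Big)^2\Big(\frac N\pi\Big)^{2\theta/\pi}. \tag{29}$$

*Proof.* Take $\xi=(\varepsilon,1,\dots,1)$ in (18) and let $\varepsilon\to0$. Then $\varphi(t)\to N\operatorname{arccot}t$ for $t>0$. Since $0<t_j<\pi/2$ for $j\le\lceil N/2\rceil$, monotonicity gives $\alpha_j\to\cot t_j$. Hence $c_l\to K_N$ for $l\ge1$.

The last bracket in (18) is non-negative because $\|e_k\|_B\ge E_k$. This proves (25). For even $N$ we have $c_0=(1+\varepsilon)^{-N}\prod_j(\varepsilon^2+\alpha_j^2)$, which gives (28) in the limit. The systems in (23) satisfy $\sum_l\|u_l\|_B^2=Nc_1$ and $N\le E_1^2\le N+\varepsilon$, so (25) is sharp.

For (27), apply Lemma 5 to $u_1,\dots,u_{N+1}$ with $\xi=(1,\dots,1,\varepsilon)$, drop the term with $u_{N+1}$, and let $\varepsilon\to0$. Sharpness follows from Lemma 7 for this $\xi$ and the steps $0,\dots,N$.

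For (26), take $\eta=(1,\dots,1)$ in (19). The numbers $\alpha_j$ belonging to $\eta$ and $-\theta$ are $\cot(\pi-t_{N+1-j})$. The classical identity $\prod_{j=1}^N\sin t_j=2^{1-N}\sin(Nt_1)=2^{1-N}\cos\theta$ now gives

$$\frac1{c_l(\eta,-\theta)}=2^{N-1}\prod_{j=\lceil N/2\rceil+1}^N\sin^2t_j=K_N\cos^2\theta .$$

Sharpness follows from Theorem 8(a).

The same identity shows that $K_N(0)=1$. With $q=\lceil N/2\rceil$ we therefore have

$$\sqrt{K_N}=\prod_{j=1}^q\frac{\sin(t_j+\theta/N)}{\sin t_j}.$$

Write $\sin t=t\,e^{\ell(t)}$, where $\ell$ is smooth on $[0,\pi/2]$. The linear factors contribute

$$\prod_{j=1}^q\frac{j-\frac12}{j-\frac12-\frac\theta\pi}\sim\frac{\Gamma(\frac12-\frac\theta\pi)}{\sqrt\pi}\Big(\frac N2\Big)^{\theta/\pi}.$$

Up to $O(1/N)$, the sum $\sum_j\big(\ell(t_j+\theta/N)-\ell(t_j)\big)$ is a Riemann sum for

$$\frac\theta\pi\int_0^{\pi/2}\ell'(t)\,dt=\frac\theta\pi\log\frac2\pi .$$

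Combining the two contributions proves (29). $\square$

If $R=0$, we may let $\theta\to0$. Then (25) and (26) give $\|e_k\|_B^2=E_k^2=\sum_l\|u_l\|_B^2$. This recovers both the minimization property in [11, Theorem 4] and the identity of Hestenes and Stiefel.

The derivative of $K_N$ at $\theta=0$ is $\frac1N\sum_{j=1}^N\big|\cot\frac{(2j-1)\pi}{2N}\big|$. This is the norm of the Schur multiplier $\operatorname{sign}(l-m)$ computed by Mathias [8], whose use of circulant structure suggested the equally spaced angles in (24).

Inequality (27) is the quasi-orthogonality estimate of [3, 5] for positive real problems in the energy norm, now with its exact constant. The exponent $2\theta/\pi$ is smaller than the exponent in (7) for all $0<\theta<\pi/2$. Indeed, $\log_2(1+\sin\theta)$ is strictly concave and agrees with $2\theta/\pi$ at both endpoints. Table 1 compares the constants.

| $N$ | 1 | 2 | 3 | 4 | $N\to\infty$ |
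|---|---|---|---|---|---|
| bound (7) | 6.83 | 11.66 | 15.94 | 19.90 | $6.83\,N^{0.772}$ |
| best constant $K_N$ | 2 | 3.41 | 4 | 4.75 | $2.36\,N^{0.5}$ |

TABLE 1. *Constants in (27) for $\theta=\pi/4$, rounded.*

## 6. Conclusion.

Weiss's convergence theorem follows from the one-step case of the inequalities (18). For nested steps with positive real $Z_kA^{-1}$, these inequalities relate the error, the optimal error and the later updates through explicit weights. Each is attained by FOM, and together they imply every monotone estimate of the kind described after Theorem 8. Equal weights give the best constants in both directions of the Hestenes-Stiefel identity without symmetry.

For more than one step, the proofs require a common matrix $Z_k$ and increasing search spaces. They make no claim across restarts or truncations, or for indefinite $Z_kA^{-1}$.
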